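# Which Notions of Informativeness Allow Oracle-Guided FCR Control? A Matroid Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle-guided procedure `OGInfoSP` of Solomon, Roquain, Rosset and Heller (2026) reports conformal prediction sets from a collection that the analyst regards as informative. It is known to control the false coverage rate (FCR) under a nestedness assumption. We ask exactly which collections make the procedure valid, and how large the FCR can be for the others. For any collection, weights and level α, we show that distribution-free control holds if and only if the policy never withdraws a label from a set that it still reports. For subset-closed collections with the usual weights $1/|C|$, this means that the collection is a matroid. Otherwise control fails at every level, and at small levels it fails even when the fitted probabilities are exact. We then bound the FCR without nestedness, uniformly in the calibration and test sample sizes, and prove a matching lower bound. As $\alpha\to0$, every subset-closed non-matroid has worst-case FCR $\alpha\log(1/\alpha)+O(\alpha)$, except for one collection on three classes, whose FCR never exceeds $4\alpha$. Group quotas and submodular costs retain FCR control, whereas ordinal intervals, taxonomy nodes and class-dependent utilities for single labels do not.

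## 1 Introduction

A prediction set is often useful only if it has a prescribed form. Selective conformal procedures therefore let the analyst specify a collection $\mathcal I$ of informative sets. For each test example they report a member of $\mathcal I$ or abstain. The error criterion is the false coverage rate (FCR; Benjamini and Yekutieli, 2005), the expected fraction of reported sets that miss their outcome.

Suppose, for instance, that diagnoses are grouped by medical specialty. One analyst accepts a list with at most one diagnosis from each specialty. Another accepts a list only if all its diagnoses belong to the same specialty. Both requirements survive the deletion of a diagnosis from the list, and the same algorithm can be run for both. We show that the oracle-guided algorithm controls the FCR for the first analyst, but not for the second.

We work with classification outcomes in $[K]=\{1,\dots,K\}$. The pairs $(X_i,Y_i)$, $i\in[n+m]$, are iid. The first $n$ are used for calibration, and the labels of the last $m$ are unobserved. Estimated class probabilities come from an independently trained model, which is held fixed.

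The procedure `InfoSP` of Gazin et al. (2025) controls the FCR for subset-closed collections. Solomon et al. (2026) derived the policy that maximizes a weighted power under a marginal FCR constraint, and calibrated its Lagrange multiplier $\mu$. The resulting procedure, `OGInfoSP`, is asymptotically optimal and often much more powerful. Its finite-sample guarantee assumes that the sets grow with $\mu$. They gave a sufficient condition for this and verified it for class exclusions and size restrictions. They also observed that the assumption fails for
$$\mathcal I_3=\{\{1\},\{2\},\{3\},\{2,3\}\},$$
and raised robustness and wider sufficient conditions as directions for future work. We ask for the exact boundary: *for which notions of informativeness is the procedure valid, and what is its worst-case FCR for each of the others?*

Several lines of work are related. Nested families are the standard input to conformal calibration (Gupta et al., 2022), and special constructions produce them for hierarchical and ordinal outcomes (Mortier et al., 2025; *Beyond unimodality*, 2026). Li et al. (2026) obtain FCR control by fixing one candidate set per example and calibrating only the selection. Conformal risk control can fail for non-monotone losses (Angelopoulos et al., 2024). Its excess risk has been bounded through stability (Angelopoulos, 2026) and, sharply, through the size of a parameter grid (Aldirawi et al., 2026). Those bounds are additive and concern the loss at one test point, and their extremal examples choose the losses freely. Here the error is a ratio with a possibly small random denominator, and a counterexample must be generated by the optimal policy of a given collection. Our sufficient conditions use the greedy algorithm for matroids (Edmonds, 1971) and the lattice argument of Topkis (1978). Bach (2025) applied the latter to prediction sets with an additive size penalty.

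The paper is organized around the following results.

- In §2 we show that nestedness, restricted to reported sets, is necessary as well as sufficient for FCR control (Theorem 2.1).
- In §3 we show that the valid subset-closed collections are the matroids (Theorem 3.1).
- In §4 we bound the FCR for every collection (Theorem 4.1). We also determine the worst case, up to $O(\alpha)$, for each subset-closed collection (Theorem 4.2).
- In §5 we treat common structured constraints, and in §6 we discuss limitations.

## 2 The oracle-guided policy and label withdrawal

The proofs for this section are in Appendix A.

### 2.1 Problem formulation

Let $\mathcal I$ be a nonempty collection of nonempty subsets of $[K]$, let $w:\mathcal I\to(0,\infty)$ be a weight function, and let $\alpha\in(0,1)$. For a probability vector $q$ on $[K]$, call $q(C)=\sum_{y\in C}q_y$ the *mass* of $C$, and put
$$\ell_{q,C}(\mu)=(w(C)+\mu)\,q(C)-\mu(1-\alpha),\qquad \mathcal U_q(\mu)=\max_{C\in\mathcal I}\ell_{q,C}(\mu),\qquad \mu\ge0 .$$
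A set attaining this upper envelope is a *maximizer* at $\mu$. The policy proposes the maximizer $C^\mu(q)$ of smallest weight. Remaining ties are broken lexicographically: $A$ precedes $B$ if the least element of $A\triangle B$ lies in $A$. The set is reported if $D^\mu(q)=\mathbb I\{\mathcal U_q(\mu)>0\}$ equals one.

We use three elementary properties.

- The maximizers do not depend on $\alpha$, and they are unchanged when all the masses $q(C)$ are multiplied by one positive constant.
- The map $\mu\mapsto C^\mu(q)$ is a right-continuous step function. At each change the mass strictly increases and the weight strictly decreases.
- The indicator $D^\mu(q)$ is right-continuous. It is non-increasing, because $\mathcal U_q(\mu)/\mu$ is.

Let $Q_i$ be the fitted probability vector at $X_i$, and write $N=n+1$. Define the error and selection indicators
$$f_\mu(q,y)=\mathbb I\{y\notin C^\mu(q)\}D^\mu(q),\qquad g_\mu(q)=D^\mu(q),$$
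with $f_\infty=g_\infty=0$. Put $V(\mu)=\sum_{i=1}^nf_\mu(Q_i,Y_i)$ and $R(\mu)=\sum_{j=1}^mg_\mu(Q_{n+j})$. `OGInfoSP` applies the policy to the test sample at
$$\mu_\alpha=\min\Big\{\mu\ge0:\ \frac{1+V(\mu)}{N}\le\alpha\,\frac{1\vee R(\mu)}{m}\Big\},\qquad \min\emptyset=\infty, \tag{2.1}$$
so that
$$\mathrm{FCR}=\mathbb E\Big[\frac{\sum_{j=1}^mf_{\mu_\alpha}(Q_{n+j},Y_{n+j})}{1\vee R(\mu_\alpha)}\Big]. \tag{2.2}$$

Let $\Phi_{n,m}(\alpha)$ be the supremum of (2.2) over all laws of $(Q,Y)$, that is, over all data distributions and fitted models. Let $\Phi(\alpha)=\sup_{n,m}\Phi_{n,m}(\alpha)$. Distribution-free FCR control is the statement $\Phi(\alpha)\le\alpha$. The model is *exact* if $Q$ is the true conditional law of $Y$ given $X$. In our constructions $X=Q$.

**Definition 2.1.** The pair $(\mathcal I,w)$ *withdraws a label at level $\alpha$* if, for some $q$ and $\mu_1<\mu_2$, we have $D^{\mu_2}(q)=1$ and $C^{\mu_1}(q)\not\subseteq C^{\mu_2}(q)$.

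### 2.2 Withdrawals on the upper envelope

We first reduce an arbitrary withdrawal to one that can be perturbed. A *clean switch* is a tuple $(q,s_0,A,B)$ with $s_0>0$ such that:

1. $A$ and $B$ are the only maximizers at $s_0$, and $w(A)>w(B)$;
2. every maximizer at every $\mu\in[0,s_0)$ is a subset of $A$;
3. $q(A\setminus B)>0$.

Its *height* is $\mathcal U_q(s_0)$. Since $q(B)>q(A)$, we can fix labels $a\in A\setminus B$ and $b\in B\setminus A$ of positive mass. For $q'$ near $q$, the lines of $A$ and $B$ cross at the point $s(q')$ that solves
$$\frac{q'(A)}{q'(B)}=\rho(s):=\frac{w(B)+s}{w(A)+s}. \tag{2.3}$$
The function $\rho$ is strictly increasing.

**Lemma 2.1.** *The pair $(\mathcal I,w)$ withdraws a label at level $\alpha$ if and only if it has a clean switch of positive height.*

**Lemma 2.2.** *For every clean switch there is $\delta\in(0,s_0)$ such that all $q'$ near $q$ satisfy $|s(q')-s_0|<\delta$ and*
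$$C^\mu(q')\subseteq A\ \text{ on }[0,s(q')),\qquad C^\mu(q')=A\ \text{ on }[s_0-\delta,s(q')),\qquad C^\mu(q')=B\ \text{ on }[s(q'),s_0+\delta].$$

### 2.3 A necessary and sufficient condition

**Theorem 2.1.** *For every $\mathcal I$, $w$ and $\alpha\in(0,1)$, we have $\Phi(\alpha)\le\alpha$ if and only if $(\mathcal I,w)$ withdraws no label at level $\alpha$. If some clean switch of positive height has $q(A)<1-\alpha$, then $\mathrm{FCR}>\alpha$ occurs with an exact model.*

The sufficiency part follows from the argument of Solomon et al. (2026). The converse turns validity into a deterministic question about $\mathcal I$ and $w$.

## 3 Subset-closed notions of informativeness

The proofs not given here are in Appendix B. The collection $\mathcal I$ is *subset-closed* if it contains every nonempty subset of each of its members. We write $A+y$ for $A\cup\{y\}$. A subset-closed collection is a *matroid* if, whenever $A,B\in\mathcal I$ and $|A|<|B|$, some $y\in B\setminus A$ has $A+y\in\mathcal I$. We leave out the empty set, which is never reported.

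**Proposition 3.1.** *Let $\mathcal I$ consist of the members of a matroid whose sizes lie in a prescribed set, and let $w$ be a non-increasing function of size. Then $C^\mu(q)$ is nested in $\mu$ for every $q$.*

The converse starts from a classical local form of the exchange axiom (Schrijver, 2003, Chapter 39). It says that every non-matroid contains a copy of $\mathcal I_3$ once some labels are fixed.

**Lemma 3.1.** *If $\mathcal I$ is subset-closed and not a matroid, there are a possibly empty set $T$ and distinct labels $a,b,c\notin T$ such that*
$$T+a\in\mathcal I,\qquad T+b+c\in\mathcal I,\qquad T+a+b\notin\mathcal I,\qquad T+a+c\notin\mathcal I .$$

This configuration forces a withdrawal for a wide class of weights, which need not be functions of size. We require, for informative sets, that
$$w(C)>w(C')\ \text{ if }C\subsetneq C',\qquad w(\{y,y'\})\ge\tfrac12\min\{w(\{y\}),w(\{y'\})\}. \tag{3.1}$$
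The weights $1/|C|$ satisfy (3.1).

**Proposition 3.2.** *If $\mathcal I$ is subset-closed and not a matroid, and $w$ satisfies (3.1), then $(\mathcal I,w)$ withdraws a label at every level.*

For the usual weights the switch can be written down.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $w(C)=1/|C|$, $A=T+a$, $B=T+b+c$ and $r=|T|$. For $\epsilon\in(0,1)$, let $q^\epsilon$ be proportional to $1+2\epsilon$ on each label of $T$, to $1+\epsilon$ on $a$, to $1$ on each of $b,c$, and to $0$ elsewhere. Then $(q^\epsilon,s_\epsilon,A,B)$ is a clean switch, where*
$$s_\epsilon=\frac{(3r+2)\,\epsilon}{(r+1)(r+2)(1-\epsilon)} .$$
*If $\alpha<2/K$, then for small $\epsilon$ the height is positive and $q^\epsilon(A)<1-\alpha$. If $\alpha\le1/(2K)$, then the height is zero for some $\epsilon$.*

**Theorem 3.1.** *Let $\mathcal I$ be subset-closed, let $\alpha\in(0,1)$, and let $w$ be a function of size satisfying (3.1). Then*
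$$\Phi(\alpha)\le\alpha\quad\Longleftrightarrow\quad\mathcal I\text{ is a matroid}.$$
*If $\mathcal I$ is not a matroid, then $\Phi(\alpha)>\alpha$ for every weight function satisfying (3.1). If moreover $w(C)=1/|C|$ and $\alpha<2/K$, then $\mathrm{FCR}>\alpha$ occurs with an exact model.*

**Proof.** By Proposition 3.1 a matroid withdraws no label, and by Proposition 3.2 a non-matroid withdraws one. Theorem 2.1 gives the first two assertions. Its last statement, together with Lemma 3.2, gives the third. ∎

## 4 Finite-sample guarantees without nestedness

The proofs not given here are in Appendix C. The upper bound rests on a lemma that does not use the form of the policy. It extends Lemma 4.1 of Solomon et al. (2026) to non-monotone errors, at a logarithmic cost.

**Lemma 4.1.** *Let $f_\mu\le g_\mu$ be arbitrary indicator functions of an example, right-continuous in $\mu$, with $g_\mu$ non-increasing. Suppose that for each example $f_\mu$ passes from $0$ to $1$ at most $L$ times, where $L>0$. For iid examples and all $n,m$, the quantity defined by (2.1) and (2.2) satisfies*
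$$\mathrm{FCR}\le\alpha\,\{6+\log(1+L/\alpha)\}.$$

A switch of height zero can make the logarithm appear. Near such a switch, the fitted vector controls separately when a label is withdrawn and when the example stops being reported.

**Proposition 4.1.** *Let $\alpha\le1/2$ and $\gamma=\log(1/\alpha)$. Suppose there is a clean switch of height zero with $A\cup B\ne[K]$ or $q(A\cap B)>0$. Then*

1. *$\Phi_{n,1}(\alpha)\ge\alpha(\gamma-5)$ for $n=\lceil1/\alpha\rceil-1$;*
2. *$\Phi_{n,m}(\alpha)\ge\alpha(\gamma-\log\gamma-8)$ for all $m\ge n\ge2/\alpha$.*

For $\mathcal I_3$ both times are functions of $q_1$ alone, and the inflation is bounded.

**Proposition 4.2.** *For $K=3$, $\mathcal I=\mathcal I_3$ and $w(C)=1/|C|$, we have $\Phi(\alpha)\le4\alpha$.*

We can now state the two main quantitative results.

**Theorem 4.1.** *Let $\mathcal I$ be arbitrary, and let $w$ take $d$ distinct values. Then*
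$$\Phi(\alpha)\le\alpha\,\{6+\log(1+d/(2\alpha))\}.$$
*If some class belongs to no informative set, then either $\Phi(\alpha)\le\alpha$ or $\Phi(\alpha)\ge\alpha\{\log(1/\alpha)-5\}$.*

**Proof.** The path $C^\mu(q)$ visits at most $d$ sets, so a label leaves it at most $d/2$ times. Lemma 4.1 gives the upper bound.

For the second assertion we may assume $\alpha\le1/2$ and $\Phi(\alpha)>\alpha$. Theorem 2.1 and Lemma 2.1 give a clean switch of positive height. Multiply $q$ by $\theta\in(0,1)$ and add mass $1-\theta$ to the excluded class. The maximizers are unchanged, and the height becomes $\theta(w(B)+s_0)q(B)-s_0(1-\alpha)$, which vanishes for some $\theta$. Proposition 4.1 now applies. ∎

**Theorem 4.2.** *Let $\mathcal I$ be subset-closed, $w(C)=1/|C|$ and $\alpha\le1/(2K)$.*

1. *If $\mathcal I$ is a matroid, then $\Phi(\alpha)\le\alpha$.*
2. *If $K=3$ and $\mathcal I=\mathcal I_3$ up to relabeling, then $\alpha<\Phi(\alpha)\le4\alpha$.*
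3. *In every other case,*
$$\log(1/\alpha)-5\ \le\ \Phi(\alpha)/\alpha\ \le\ \log(1/\alpha)+\log K+6 .$$
*Moreover, $\Phi_{n,m}(\alpha)=(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$, uniformly over $m\ge n\ge2/\alpha$.*

**Proof.** Items 1 and 2 follow from Theorem 3.1 and Proposition 4.2. For item 3, the upper bound is Theorem 4.1 with $d\le K$.

Lemma 3.2 gives a clean switch of height zero. If $T\neq\emptyset$, then $q(A\cap B)>0$. If $T=\emptyset$ and $K\ge4$, then $A\cup B\ne[K]$. In both cases Proposition 4.1 gives the lower bounds. In the remaining case $T=\emptyset$ and $K=3$, and Lemma 3.1 forces $\mathcal I=\mathcal I_3$ up to relabeling. ∎

**Remark 4.1.** The constants are not optimized, but the inflation is present at conventional levels. Take $w(C)=1/|C|$ and any subset-closed non-matroid with $4\le K\le10$. Then $\Phi_{19,1}(0.05)>0.10$.

**Remark 4.2.** Independence is essential in Theorem 4.1. Under the hypothesis of Proposition 4.1, there are exchangeable examples for which the FCR equals one.

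## 5 Application to classification with structured constraints

Suppose the classes are arranged in groups, any two of which are disjoint or nested. Call a set informative if it contains at most $k_G$ classes from each group $G$. This collection is a matroid, known as a laminar matroid. Thus `OGInfoSP` controls the FCR for all weights that are non-increasing in size. Class exclusion ($k_G=0$) and size caps ($G=[K]$) are special cases, as is the first requirement in §1.

The second requirement in §1 asks that the set lie inside one block of a partition. It is the classification analogue of the localizing intervals of Weinstein and Ramdas (2020). Suppose one block contains two classes $b,c$ and another contains $a$. Then $\{a\}$ cannot be augmented from $\{b,c\}$, so the collection is not a matroid. With weights $1/|C|$, control fails at every level, and for $K\ge4$ the worst case is $\alpha\log(1/\alpha)+O(\alpha)$.

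Theorem 2.1 also covers other weights, and collections that are not subset-closed. The next two propositions are proved in Appendix D.

**Proposition 5.1.** *In each of the following cases, $\Phi(\alpha)>\alpha$ for every $\alpha\in(0,1)$.*

1. *$\mathcal I$ consists of singletons, and their weights are not all equal.*
2. *$K\ge4$, $w(C)=1/|C|$, and $\mathcal I$ consists of the intervals of $[K]$ of size at most $k$, where $k\ge2$.*
3. *$w(C)=1/|C|$, and $\mathcal I$ consists of the leaf sets of the nodes of a rooted tree with leaves $[K]$, one of which has size between $2$ and $K-2$.*

A preference for structure can instead be expressed through the weights.

**Proposition 5.2.** *Let $\mathcal I\cup\{\emptyset\}$ be closed under unions and intersections. Let $w=1/\nu$, where $\nu$ is non-decreasing, $\nu(\emptyset)=0$, and $\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B)$. Then $\Phi(\alpha)\le\alpha$ for every $\alpha$.*

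For example, let $\mathcal I$ contain all nonempty sets of non-excluded classes. One may take $\nu(C)$ to be a sum of positive class-dependent costs. For a taxonomy, one may take the number of edges needed to connect $C$ to the root. For ordinal outcomes, one may take $|C|$ plus the number of maximal runs in $C$. The last two are set-cover functions of the kind used by Bach (2025). They favor coherent sets while keeping finite-sample FCR control.

## 6 Discussion and future work

Subset closure suffices for `InfoSP`, whereas `OGInfoSP` also needs the exchange axiom. Without that axiom the loss is logarithmic in $1/\alpha$, apart from one collection. For any collection, FCR control at level $\alpha$ can be restored by running the procedure at a level $\alpha'$ for which the bound in Theorem 4.1 is at most $\alpha$. Theorem 4.2 shows that no substantially smaller adjustment of the level works for all sample sizes.

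These are worst-case statements. The logarithmic lower bounds use a misspecified model under which only about $1/\alpha$ calibration examples remain selected. With an exact model, the excess that we prove is only of order $1/n$. The worst case over exact models remains open. We have also not determined whether the term $\log K$ is needed, or the exact constant for $\mathcal I_3$.

## A Proofs of Section 2

Throughout the appendices, $F(\mu)=\mathbb Ef_\mu(Q,Y)$ and $S(\mu)=\mathbb Eg_\mu(Q)$. A *sure example* has $Y=a$ and $Q$ equal to the point mass at $a$, where $a$ lies in some informative set. It is reported and covered at every finite $\mu$.

### Proof of Lemma 2.1

At a clean switch the path passes from $A$ to $B\not\supseteq A$. If the height is positive, this is a withdrawal.

Conversely, let $q,\mu_1,\mu_2$ witness a withdrawal. By right-continuity we may increase $\mu_1$ and $\mu_2$ slightly, so that no two distinct lines meet at either point. The maximizers at $\mu_i$ then share one line. Their mass is positive because $D^{\mu_2}(q)=1$, so they share both mass and weight.

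Add $(\epsilon,\epsilon^2,\dots,\epsilon^K)$ to $q$ and renormalize. For small $\epsilon$, the lexicographically first of these sets becomes the unique maximizer. Hence the withdrawal occurs on a nonempty open subset of the simplex.

For almost every $q$, all entries are positive, and different informative sets have different masses and different intercepts. We claim that, for almost every $q$, no three lines meet at a point $\mu>0$.

Suppose three lines do, with masses $x_i=q(C_i)$ and weights $w_i$. Then $(w_i+\mu)x_i$ does not depend on $i$. So the $w_i$ are distinct and
$$(w_2-w_3)x_2x_3+(w_3-w_1)x_3x_1+(w_1-w_2)x_1x_2=0 .$$
The left side is a homogeneous polynomial in $q$. If it vanished identically, the linear form $x_1$ would divide $x_2x_3$, which is impossible for distinct nonempty sets. Its zero set is therefore null, which proves the claim.

Choose a withdrawing $q$ with all these properties. Every maximizer at any point is then one of the sets on the path adjacent to that point. Let $s_0\le\mu_2$ be the first breakpoint at which the old set $A$ is not contained in the new set $B$. All earlier sets lie in $A$, so the switch is clean. Its height is positive because $D^{s_0}(q)\ge D^{\mu_2}(q)=1$. ∎

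### Proof of Lemma 2.2

At $s_0$, all other lines lie strictly below those of $A$ and $B$. By continuity this persists on some interval $[s_0-\delta,s_0+\delta]$ for all $q'$ near $q$. On that interval $A$ wins before $s(q')$, and $B$ is chosen from $s(q')$ on.

On the compact interval $[0,s_0-\delta]$, the line of each set not contained in $A$ lies below $\mathcal U_q$ by a positive margin. This also persists for $q'$ near $q$. ∎

### Proof of Theorem 2.1

Lemma 4.1 of Solomon et al. (2026) states the following. For iid examples, (2.2) is at most $\alpha$ whenever $f_\mu\le g_\mu$ are right-continuous indicators and $f_\mu$ is non-increasing. If no label is withdrawn, then $f_{\mu_2}=1$ implies $f_{\mu_1}=1$ for $\mu_1<\mu_2$. So that lemma gives $\Phi(\alpha)\le\alpha$.

For the converse, take a clean switch of positive height.

*Step 1: the distribution.* Transferring mass between $a$ and $b$ changes $q(A)/q(B)$ continuously and strictly monotonically. By (2.3), there are an interval $J=[\mu_1,\mu_2]\subseteq[s_0-\delta,s_0+\delta]$ around $s_0$ and a continuous family $(q_s)_{s\in J}$ with crossing point $s(q_s)=s$. Take $J$ so small that Lemma 2.2 applies to every $q_s$, that $D^{\mu_2}(q_s)=1$, and that the masses of $a$ and $b$ stay bounded away from zero.

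Let $\xi$ be uniform on $J$. We use one of two laws.

- In general, let $Q=q_\xi$. Independently of $\xi$, let $Y=a$ with probability $\pi$ and $Y=b$ otherwise, where $0<\pi<\min(\alpha,1-\alpha)$. Then $F(\mu_1)=1-\pi$ and $F(\mu_2)=\pi$.
- If $q(A)<1-\alpha$, shrink $J$ so that $e_A:=\mathbb E[1-q_\xi(A)]>\alpha$. Note that $e_B:=\mathbb E[1-q_\xi(B)]<e_A$. With probability $\pi$, let $Q=q_\xi$ and $Y\sim Q$. Otherwise take a sure example. This model is exact, with $F(\mu_1)=\pi e_A$ and $F(\mu_2)=\pi e_B$. Choose $\pi$ slightly above $\alpha/e_A$.

Under either law, $F$ is continuous on $J$ and $F(\mu_1)>\alpha>F(\mu_2)$. By Lemma 2.2, almost surely $f_\mu\ge f_{\mu_1}$ for all $\mu\le\mu_1$.

Call a non-sure example *rising* if $Y\in A\setminus B$, and *falling* if $Y\in B\setminus A$. On $J$, the error indicator of a rising example jumps from $0$ to $1$ at $\xi$. That of a falling example jumps from $1$ to $0$, and all other indicators are constant.

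Both types have positive probability. Given either type, the density of $\xi$ on $J$ is bounded above and below by positive constants. So the two hazard rates are within a constant factor $\kappa$ of each other.

*Step 2: counting errors.* Take $m=1$ and $k=\lfloor\alpha N\rfloor$, with $N$ large. Write $f_\mu(i)$ for the error indicator of example $i\in[N]$, and put $W(\mu)=\sum_{i=1}^Nf_\mu(i)$. If example $i$ is the test example, the threshold (2.1) is
$$\tau_i=\min\{\mu:W(\mu)-f_\mu(i)\le k-1\}.$$
By symmetry, $N\cdot\mathrm{FCR}=\mathbb EH$, where $H=\sum_{i=1}^Nf_{\tau_i}(i)$.

Fix $\mu'\in(\mu_1,\mu_2)$ with $F(\mu')<\alpha$. Let $\sigma$ be the first point of $J$ at which $W=k$. Let $\Omega$ be the event that $W(\mu_1)>k$, that $\sigma\le\mu'$, and that at least $cN$ rising and $cN$ falling examples have not jumped by $\sigma$. On $J$ the process $W$ moves in unit steps almost surely. Apply Hoeffding's inequality to $W(\mu_1)$, to $W(\mu')$, and to the numbers of jumps of each type after $\mu'$. For a small constant $c>0$, it shows that $\mathbb P(\Omega^c)$ is exponentially small in $N$.

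On $\Omega$ we have $W\ge k+1$ throughout $[0,\sigma)$. Each of the $k$ examples in error at $\sigma$ therefore has $\tau_i=\sigma$, and $H\ge k$.

Suppose in addition that the next two jumps are a rise, by example $i$, and then a fall. Then $W-f(i)$ equals $k$ from $\sigma$ until the fall, when it becomes $k-1$ while $f(i)=1$. So example $i$ is counted as well, and $H\ge k+1$.

Condition on the types, on $W(\mu_1)$ and on the jumps up to $\sigma$. These determine $\Omega$, and the remaining jump times are independent with their original hazard rates. On $\Omega$, the rising examples carry at least a fraction $c/\kappa$ of the total hazard until the next jump. After a rise, the same holds for the falling examples. The pattern above thus has conditional probability at least $c^2/\kappa^2$, and
$$N\cdot\mathrm{FCR}\ge\mathbb P(\Omega)\,(k+c^2/\kappa^2)=\lfloor\alpha N\rfloor+c^2/\kappa^2-o(1).$$
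For every $\alpha$, the fractional part of $\alpha N$ tends to zero along some sequence $N\to\infty$. Along that sequence, $\mathrm{FCR}>\alpha$ eventually. ∎

## B Proofs of Section 3

### Proof of Proposition 3.1

For small $\epsilon$, the vector $q'=q+(\epsilon,\dots,\epsilon^K)$ ranks sets first by $q$-mass and then lexicographically. Scan the labels in decreasing order of $q'$, keeping each one whose addition leaves the current set in the matroid. This produces a chain $G_1\subset G_2\subset\cdots$ with $|G_j|=j$.

The greedy algorithm finds a maximum-weight basis of any matroid (Edmonds, 1971). Applied to the truncation at size $j$, this shows that $G_j$ maximizes $q'$ among the members of size $j$. Since $w$ depends only on size, $C^\mu(q)=G_{j(\mu)}$ for some $j(\mu)$. The weight strictly decreases at each change, so $j(\mu)$ increases. ∎

### Proof of Lemma 3.1

Among the pairs $A,B\in\mathcal I$ with $|A|<|B|$ for which augmentation fails, choose one that minimizes $|A\setminus B|$. By subset closure there is $a\in A\setminus B$. Put $T=A\setminus\{a\}$. By minimality, $T$ can be augmented from $B$ by a label $b$, and then $T+b$ by a label $c$. Both labels lie in $B\setminus A$, so $A+b$ and $A+c$ are not in $\mathcal I$. ∎

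### Proof of Proposition 3.2

Take $T,a,b,c$ from Lemma 3.1. For each vector $q$ below, all maximizers lie in the support of $q$. Indeed, deleting labels of zero mass from a set of positive mass keeps it informative and strictly raises its weight.

Suppose first that $T\ne\emptyset$. Let $A=T+a$. Since $w(T+b)\ne w(T+b+c)$, one of these two sets has a weight different from $w(A)$. Call it $B$. Choose $0<\eta<\min\{\alpha,1/(|T|+1)\}$. Spread mass $1-\eta$ evenly on $T$, put $\eta/2$ on $a$, and spread $\eta/2$ evenly on $B\setminus T$.

An informative subset of $A\cup B$ that contains $T$ lies in $A$ or in $B$. One that misses a label of $T$ has mass below $1-\eta$. Hence $A$ and $B$ are the only informative subsets of the support with the largest mass, $1-\eta/2$. So there is $\mu_0$ such that no other set is a maximizer at any $\mu\ge\mu_0$, and this holds for all nearby vectors with the same support.

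Now shift a little mass toward whichever of $A,B$ has the smaller weight. The other set still wins at $\mu_0$, but it loses for large $\mu$. Both masses exceed $1-\alpha$, so the example is always reported. Neither set contains the other, so a label is withdrawn.

Suppose next that $T=\emptyset$. If $w(\{a\})$ differs from $w(\{b\})$ or $w(\{c\})$, let $A$ and $B$ be $\{a\}$ and that singleton, ordered so that $w(A)>w(B)$. Otherwise let $A=\{a\}$ and $B=\{b,c\}$, where again $w(A)>w(B)$.

Choose $q$ supported on $A\cup B$ and uniform on $B$, with $w(A)q(A)=w(B)q(B)$. In the second case, (3.1) gives $q_a\ge q_b=q_c$. Shift a little mass to $A$. Then only $A$ and $B$ can be maximizers, and the path passes from $A$ to $B$ at a point that tends to zero with the shift. For a small shift the envelope is positive there. ∎

### Proof of Lemma 3.2

As above, the maximizers lie in the support $T+a+b+c$. They maximize
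$$u_C(\mu)=\operatorname{mean}(C)+\mu\operatorname{sum}(C),$$
computed from the unnormalized entries.

A set of size at most $r+1$ that is not contained in $A$ is strictly beaten by a subset of $A$ of the same size. The whole support is not informative. An informative subset of size $r+2$ either equals $B$ or omits a label of $T$, in which case $B$ strictly beats it. Thus every maximizer is $B$ or a subset of $A$.

Direct computation gives
$$u_A-u_B=\frac{(3r+2)\epsilon}{(r+1)(r+2)}-\mu(1-\epsilon),$$
which is positive before $s_\epsilon$ and zero at $s_\epsilon$. If $r\ge1$, every nonempty proper subset $C$ of $A$ has $u_C\le u_T$, and
$$u_A-u_T=\mu(1+\epsilon)-\frac{\epsilon}{r+1}.$$
This is positive at $s_\epsilon$, because $s_\epsilon>\epsilon/(r+1)$. So the switch is clean.

The height is $q^\epsilon(B)/(r+2)+s_\epsilon\{q^\epsilon(B)-1+\alpha\}$, which is continuous in $\epsilon$. Recall that $r\le K-3$. As $\epsilon\to0$, the height tends to $1/(r+3)$, and $1-q^\epsilon(A)\to2/(r+3)\ge2/K$. As $\epsilon\to1$, we have $s_\epsilon\to\infty$ and $1-q^\epsilon(B)\to2/(3r+4)>1/(2K)$. So for $\alpha\le1/(2K)$ the height tends to $-\infty$, and it vanishes for some $\epsilon$. ∎

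## C Proofs of Section 4

### Proof of Lemma 4.1

*Step 1: removing the test sample.* We use the leave-one-out device of Benjamini and Yekutieli (2001). Put $R_j(\mu)=1+R(\mu)-g_\mu(Q_{n+j})$. Define $\tau_j$ by (2.1) with $R_j$ in place of $1\vee R$. Then $(\tau_j,R_j(\tau_j))$ is independent of test example $j$.

The two criteria agree on the initial interval where $g_\mu(Q_{n+j})=1$. So example $j$ is selected at $\mu_\alpha$ if and only if it is selected at $\tau_j$, and in that case $\mu_\alpha=\tau_j$. Integrating out example $j$ gives, for every function $\phi\ge0$,
$$\mathrm{FCR}=\sum_{j=1}^m\mathbb E\frac{F(\tau_j)}{R_j(\tau_j)},\qquad 
\mathbb E\big[\phi(\mu_\alpha)\,\mathbb I\{R(\mu_\alpha)\ge1\}\big]=\sum_{j=1}^m\mathbb E\frac{\phi(\tau_j)S(\tau_j)}{R_j(\tau_j)} . \tag{C.1}$$
Taking $\phi=F/S$, with $0/0=0$, yields
$$\mathrm{FCR}=\mathbb E\big[(F/S)(\mu_\alpha)\,\mathbb I\{R(\mu_\alpha)\ge1\}\big]. \tag{C.2}$$

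When $\tau_j<\infty$, we have $1/R_j(\tau_j)\le\alpha N/\{m(1+V(\tau_j))\}$. Hence
$$\mathrm{FCR}\le\alpha\,\mathbb E\sup_\mu\frac{NF(\mu)}{1+V(\mu)} . \tag{C.3}$$
If we first subtract the second identity in (C.1) with $\phi\equiv\alpha$, the same bound gives
$$\mathrm{FCR}\le\alpha+\alpha\,\mathbb EZ,\qquad Z=\sup_\mu\frac{N\,(F(\mu)-\alpha S(\mu))^+}{1+V(\mu)} . \tag{C.4}$$

*Step 2: the tail of $Z$.* We count upcrossings, in the spirit of Hunter's (1976) union bound. Let
$$\psi_0(x)=e^{2-x},\qquad \psi_v(x)=2^ve^{1-x/2}\quad(v\ge1).$$
Since $(n-1)p\ge Np-2$, we have $\mathbb P(\mathrm{Bin}(n-1,p)\le v)\le\psi_v(Np)$. For $v\ge1$ this is Markov's inequality applied to $2^{-\mathrm{Bin}}$.

Fix $z>0$ and an integer $v\ge0$. Put $x=z(1+v)$ and consider the deterministic set
$$M_v=\{\mu:NF(\mu)>x+\alpha NS(\mu)\}.$$
Take $t_1<\dots<t_r$ in $M_v$, and let
$$u_j=\mathbb P(f_{t_j}=0,\ f_{t_{j+1}}=1),\qquad U_j=\sum_{i=j}^{r-1}u_i .$$
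An example whose error indicator rises after $t_j$ is selected at $t_j$, and it rises at most $L$ times. Therefore $U_j\le LS(t_j)$.

Suppose $V(t_j)\le v$ for some $j$, and take the last such $j$. If $j<r$, some calibration example rises between $t_j$ and $t_{j+1}$, while the other $n-1$ have at most $v$ errors at $t_j$. By independence, and because $\psi_v$ is decreasing,
$$\mathbb P\Big(\min_jV(t_j)\le v\Big)\le\psi_v(x)+n\sum_{j<r}u_j\,\psi_v\Big(x+\frac{\alpha NU_j}{L}\Big)\le\psi_v(x)+\frac L\alpha\int_x^\infty\psi_v(y)\,dy .$$
The last step holds because $u_j=U_j-U_{j+1}$, so the sum is a lower Riemann sum.

By monotone convergence, the bound extends to all rational points of $M_v$ simultaneously. The functions $F$, $S$ and $V$ are right-continuous. So $Z>z$ implies that $V(\mu)\le v$ for some $v$ and some rational $\mu\in M_v$. Summing over $v$ gives, for $z\ge3$,
$$\mathbb P(Z>z)\le\Big(1+\frac L\alpha\Big)e^{2-z}+\Big(1+\frac{2L}\alpha\Big)\frac{2e^{1-z}}{1-2e^{-z/2}}\le(e^2+8e)\Big(1+\frac L\alpha\Big)e^{-z}.$$
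Since $e^2+8e<30$, we obtain $\mathbb EZ\le1+\log\{30(1+L/\alpha)\}$. Inequality (C.4) and $2+\log30<6$ complete the proof. ∎

### Proof of Proposition 4.1

*Step 1: errors on prescribed intervals.* Let $\beta(t)=t(1-\alpha)/(w(B)+t)$, which is increasing in $t$. Since the height is zero, $q(B)=\beta(s_0)$ and $q(A)=\rho(s_0)\beta(s_0)$.

We can lower $q(A)$ and $q(B)$ independently by small amounts. If some label lies outside $A\cup B$, move mass to it from $a$ or from $b$. Otherwise move mass from $A\cap B$ to $b$ or to $a$.

Put $\mu_2=s_0$, and take $\mu_1<s_0$ close to it. For all $\mu_1\le s\le t\le\mu_2$, we obtain a vector $q_{s,t}$ near $q$, continuous in $(s,t)$, with
$$q_{s,t}(B)=\beta(t),\qquad q_{s,t}(A)=\rho(s)\beta(t).$$
By Lemma 2.2, its path switches to $B$ at $s$ and its envelope reaches zero at $t$. Thus $D^\mu(q_{s,t})=\mathbb I\{\mu<t\}$, and
$$f_\mu(q_{s,t},a)=\mathbb I\{s\le\mu<t\}\ \ (\mu\ge\mu_1),\qquad f_\mu(q_{t,t},b)=\mathbb I\{\mu<t\}\ \ (\mu\ge0). \tag{C.5}$$

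*Step 2: a moving error region.* Fix an integer $k\ge1$. We divide part of the population into *cells* of probability $1/N$, arranged in rows $h=k,k-1,\dots,1$. Row $h$ has $2hb_h$ cells, where $b_h=\lceil2(k-h+1)e^h/h\rceil$. The total number of cells is at most
$$\sum_{h=1}^k5(k-h+1)e^h\le13e^k .$$

List all runs of $h$ consecutive cells in row $h$, from left to right, for $h=k,\dots,1$. Call this list $I_1,\dots,I_r$, and choose $\mu_1=t_0<\dots<t_r=\mu_2$. Each cell belongs to a consecutive range $I_i,\dots,I_j$. On that cell, let $(Q,Y)=(q_{t_{i-1},t_j},a)$ if $i>1$, and $(Q,Y)=(q_{t_j,t_j},b)$ if $i=1$.

By (C.5), the cells in error on $[t_{i-1},t_i)$ are exactly those of $I_i$. Before $t_0$, they include those of $I_1$. In particular, at least $h$ cells are in error at all times until row $h$ ends.

Let $E_h$ be the event that row $h$ has a run of $h$ cells containing no calibration example. To bound its probability, first let the sample size be Poisson with mean $N$. The cells are then independently empty with probability $e^{-1}$.

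Split the row into $b_h$ stretches of $2h$ cells. Within a stretch, for $j\le h$, consider the event that cell $j$ is occupied and the next $h$ cells are empty. These $h$ events are disjoint, with total probability at least $he^{-h}/2$. So $E_h$ fails with probability at most $\exp(-b_hhe^{-h}/2)\le e^{-(k-h+1)}$.

Failure is preserved when examples are added, and the Poisson size is at least $n$ with probability at least $1/2$. For the actual sample, therefore, $\mathbb P(E_h^c)\le2e^{-(k-h+1)}$. Let $h^*$ be the largest $h$ for which $E_h$ holds, or zero if there is none. Then
$$\mathbb Eh^*\ge\sum_{h=1}^k\mathbb P(E_h)\ge k-\frac2{e-1}\ge k-1.2 . \tag{C.6}$$

*Step 3: item 1.* We may assume $\gamma>5$. Take $N=\lceil1/\alpha\rceil$ and $k=\lfloor\log(N/13)\rfloor$, and let the rest of the population be sure examples. The criterion in (2.1) is met whenever $V=0$, so $F(\mu_\alpha)\ge h^*/N$. For $m=1$, (C.1) reads $\mathrm{FCR}=\mathbb EF(\mu_\alpha)$. By (C.6),
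$$\mathrm{FCR}\ge\frac{\log N-4.8}{N}\ge\alpha(1-\alpha)(\gamma-4.8)\ge\alpha(\gamma-5).$$

*Step 4: item 2.* We may assume $\gamma>8$. Put $\eta=1/\gamma$ and $k=\lfloor\log(\eta/(13\alpha))\rfloor$. The cells then have total probability at most $\eta/(\alpha N)$. Give the sure examples probability $(1+\eta)/(\alpha N)$, which is possible because $N\ge2/\alpha$.

Assign the remaining probability to $(q_{\mu_1,\mu_1},b)$. These last examples are in error whenever they are selected, so they can only increase $F/S$. Hence $F/S\ge\alpha h/(1+2\eta)$ until row $h$ ends.

Let $E$ be the event that the test sample contains at least $x=m/(\alpha N)$ sure examples. Since $x\ge1/(2\alpha)$, Chebyshev's inequality gives
$$\mathbb P(E^c)\le\frac{1+\eta}{\eta^2x}\le3\alpha\gamma^2 .$$
On $E$ we have $R\ge x>0$ throughout, so the criterion in (2.1) is met whenever $V=0$. The event $E$ is independent of $h^*$. By (C.2) and (C.6),
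$$\frac{\mathrm{FCR}}{\alpha}\ge\frac{(1-3\alpha\gamma^2)(\gamma-\log\gamma-4.8)}{1+2/\gamma}\ge\gamma-\log\gamma-6.8-3\gamma^3e^{-\gamma}\ge\gamma-\log\gamma-8 .$$
∎

### Proof of Proposition 4.2

The path consists of at most two sets: the best singleton, which does not depend on $\mu$, followed by $\{2,3\}$. Let $E=\{Y=1,\ Q_1\ge\max(Q_2,Q_3)\}$. Outside $E$, the indicator $f_\mu$ is non-increasing. On $E$, it equals one exactly when
$$(\tfrac12+\mu)(1-Q_1)\ge(1+\mu)Q_1\quad\text{and}\quad(\tfrac12+\mu)(1-Q_1)>\mu(1-\alpha).$$
Both conditions are upper bounds on $Q_1$. So each of the families $(\{f_\mu=1\}\cap E)_\mu$ and $(\{f_\mu=1\}\setminus E)_\mu$ consists of sublevel sets of a single statistic.

Split $F=F_1+F_2$ and $V=V_1+V_2$ accordingly. Then
$$\frac{NF}{1+V}\le\frac{NF_1}{1+V_1}+\frac{NF_2}{1+V_2}.$$
By the quantile transform, the supremum of each term is stochastically at most $\max_{j\le N}M_j$, where $M_j=NU_{(j)}/j$. Here $U_{(1)},\dots,U_{(n)}$ are uniform order statistics and $U_{(N)}=1$.

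The $N$ spacings are exchangeable, so $M_N=1,M_{N-1},\dots,M_1$ is a martingale, and $\operatorname{Var}M_1=(N-1)/(N+1)<1$. We use the inequality $\mathbb E\max_jM_j\le1+\sqrt{\operatorname{Var}M_1}$ of Dubins and Schwarz (1988). To verify it, let $G$ be the running maximum minus the current value. An increment $\Delta$ replaces $G$ by $(G-\Delta)^+$, so $\mathbb EG^2$ grows by at most $\mathbb E\Delta^2$. At the end, $\mathbb EG\le\sqrt{\operatorname{Var}M_1}$.

Each supremum therefore has mean at most $2$, and (C.3) gives $\mathrm{FCR}\le4\alpha$. ∎

### Details for Remarks 4.1 and 4.2

For Remark 4.1, we have $0.05\le1/(2K)$, so (C.5) is available. Let $U$ be uniform on $[0,1]$, let $h=0.13$, and let $t(u)=\mu_1+u(\mu_2-\mu_1)$. Take $(Q,Y)=(q_{t(U-h),t(U)},a)$ if $U>h$, and $(Q,Y)=(q_{t(U),t(U)},b)$ otherwise.

At $\mu=t(u)$ the error region is $\{u<U\le u+h\}$. So $F(\mu_\alpha)\ge h$ whenever one of the $20$ calibration spacings exceeds $h$. By Bonferroni's inequality,
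$$\mathrm{FCR}\ge h\{20(1-h)^{19}-190(1-2h)^{19}\}>0.103 .$$

For Remark 4.2, take $m=1$, $N=\lceil1/\alpha\rceil$ and $\mu_1=t_0<\dots<t_N=\mu_2$. Randomly permute the examples $(q_{t_1,t_1},b)$ and $(q_{t_{i-1},t_i},a)$, $2\le i\le N$. Since $1\le\alpha N<2$, the procedure stops at the first point where $V=0$. Before $t_N$ some example is always in error, and on $[t_{i-1},t_i)$ only example $i$ is. So the procedure stops before $t_N$, at a point where the test example is in error.

## D Proofs of Section 5

### Proof of Proposition 5.1

By Theorem 2.1, it suffices to find a withdrawal.

For item 1, let $w(\{a\})>w(\{b\})$. Choose $q$ supported on $\{a,b\}$ with $w(\{a\})q_a$ slightly above $w(\{b\})q_b$. The path passes from $\{a\}$ to $\{b\}$ near $\mu=0$, where the envelope is positive.

For items 2 and 3, there are $B\in\mathcal I$ with $|B|\ge2$ and $a\notin B$ such that $\{a\}$ is the only informative subset of $B+a$ containing $a$. For intervals, take $a=1$ and $B=\{3,4\}$. For the tree, take the given node as $B$. At least two leaves lie outside $B$, and $B+a$ is a node for at most one of them, so we may choose $a$ to be another.

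Let $q$ be uniform on $B+a$. The maximizers at zero are the informative subsets of $B+a$, and $B$ is the unique largest of them. So at some small $\mu_2>0$, the set $B$ is the unique maximizer and the envelope is positive. This persists when a little mass is moved evenly from $B$ to $a$, and then $C^0(q)=\{a\}$. ∎

### Proof of Proposition 5.2

Suppose the path changes from $A$ to $B$ at $\mu$. Put
$$c=(w(A)+\mu)q(A)=(w(B)+\mu)q(B),\qquad v=\frac{\nu}{1+\mu\nu}.$$
The function $v$ is an increasing concave transform of a non-decreasing submodular function, so it is submodular. On $\mathcal I$ it equals $1/(w+\mu)$.

Hence $cv(C)-q(C)$ is submodular and nonnegative on $\mathcal I\cup\{\emptyset\}$, and it vanishes at $A$ and $B$. It must then vanish at $A\cup B$, so $A\cup B$ is a maximizer at $\mu$.

The weight of $A\cup B$ is at most $w(B)$, and $A\cup B$ precedes $B$ lexicographically unless the two are equal. Since the tie-breaking rule chose $B$, we have $A\subseteq B$. No label is withdrawn, and Theorem 2.1 gives $\Phi(\alpha)\le\alpha$. ∎
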